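# Black-Box Selective Obfuscation for Halfspaces on Log-Concave Data: Efficiency Costs a Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective obfuscation, introduced by Zhang and Conitzer, alters data points so that good classifiers keep their labels while bad ones become useless. Their results say when an obfuscation generalizes, but not how to find one. We determine, up to logarithmic factors, how well this can be done efficiently when the data are log-concave, the good classifiers are $m$ halfspaces, and the bad classifiers are arbitrary black boxes whose joint output takes $\ell$ values. Suppose some obfuscation hides that output and changes each good label with probability at most $\varepsilon$. We construct a randomized obfuscation that hides it perfectly, even from users who retrain, preserves the data distribution, and changes each good label with probability $O(\sqrt{\varepsilon}\,\log(\log(2\ell)/\varepsilon))$. It makes $\mathrm{poly}(m,\ell,1/\varepsilon)$ calls to the bad classifiers and to an exact log-concave sampler, in any dimension. Conversely, already for Gaussian data and $\ell=m^2+1$, improving on $\sqrt\varepsilon$ by more than a polylogarithmic factor requires superpolynomially many queries. The same holds for a single bad classifier if the data distribution must be preserved.

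## 1 Introduction

Consider an agency that stands between job applicants and employers. It has a list of legitimate hiring criteria, and it has a program that infers a protected attribute from an applicant's profile. The agency would like to edit each profile so that the legitimate criteria still give the same answers and the protected attribute can no longer be inferred. Profiles have thousands of features. The program is a large neural network, which the agency can run but does not understand.

Zhang and Conitzer [1] formalized this task as *selective obfuscation*. They measure an obfuscation by its *fidelity* to each classifier, the probability that the label survives, and they prove that fidelities converge uniformly over classes of bounded complexity. Two difficulties remain, and they point out both. First, their framework is best suited to users who do not adapt, whereas an employer can train a new classifier on the edited profiles. Second, even with complete knowledge of the population and the criteria, the search for an obfuscation looks like an intractably large optimization problem.

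These difficulties reinforce each other. To defeat every retrained classifier, the agency must make the edited profiles of all protected groups identically distributed. That means matching high-dimensional distributions defined by a black box, while evaluating the black box at only polynomially many points.

In this paper, we ask how much fidelity an efficient agency must give up, compared with one that has unlimited computing power. For linear good classifiers and log-concave data, the answer is a square root: error $\varepsilon$ becomes error about $\sqrt\varepsilon$, and this is unavoidable.

### 1.1 Our Results

We combine the labels of all bad classifiers into a *secret* $b(x)$ with $\ell$ possible values, so $r$ binary classifiers give $\ell\le 2^r$. An obfuscation is *hiding* if its output is independent of the secret, and *realistic* if its output has the same distribution as its input. Its *error* is the largest probability, over the good classifiers, that the label changes.

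**Theorem 1.1** (Efficient Obfuscation – informal version)**.** *Let the data be log-concave, let the good classifiers be $m$ halfspaces, and let the secret be arbitrary. If some hiding obfuscation has error $\varepsilon$, then one can find and apply a hiding, realistic obfuscation with error*
$$O\Big(\sqrt\varepsilon\,\log\frac{\log 2\ell}{\varepsilon}\Big),$$
*using $\mathrm{poly}(m,\ell,1/\varepsilon)$ calls to $b$ and to an exact sampler for log-concave reweightings of the data distribution.*

The error bound involves neither the dimension nor $m$. The competing obfuscation may take unlimited time, may leak a little, and may use a representation for which the good classifiers have to be retrained. Ours outputs an ordinary data point, on which they run unchanged.

The construction starts from a Markov chain that repeatedly replaces a point by another one with the same noisy good labels. We show that if the secret can be hidden cheaply by *any* method, then this chain forgets it quickly. The chain itself changes far too many labels, so we simulate it while canceling moves that offset each other across the population.

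**Theorem 1.2** (Necessity of the Square Root – informal version)**.** *Let the data be standard Gaussian, let the good classifiers be the signs of $m$ coordinates, and let $\ell=m^2+1$. Suppose that a hiding, realistic obfuscation with error $\varepsilon=\Theta(\log^9 m/m)$ is promised to exist. Guaranteeing a hiding obfuscation with error $\sqrt\varepsilon/\lceil\log m\rceil^{18}$ then requires $m^{\Omega(\log m)}$ queries to $b$. If the obfuscation must be realistic, this holds already for $\ell=2$.*

With another choice of parameters, guaranteeing error $\varepsilon^{1/2+\gamma}$ for a fixed $\gamma\in(0,1/2]$ requires $\exp(m^{\Omega(\gamma)})$ queries. The lower bound is unconditional and allows unlimited computation between queries.

### 1.2 Related Work

Making a release independent of a protected attribute is a standard goal in privacy and fairness. On a small alphabet, the best release is given by a convex program [2], and the connection with optimal transport underlies methods for data repair [3, 4]. In high dimension, adversarial training is a common heuristic [5], and restricted encoders admit certificates against all users [6]. Linear methods defeat linear users [7, 8], and nonlinear concept erasure is an active topic [9, 10]. We know of no earlier polynomial-query method that hides an arbitrary black-box attribute from all users in high dimension, with a fidelity guarantee relative to the best obfuscation.

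The closest algorithmic work concerns transport in time polynomial in the dimension. Etesami, Mahloujifar and Mahmoody [11] made concentration of measure algorithmic for product spaces. Beigi, Etesami, Mahmoody and Najafi [12] transport a product distribution to a sequentially samplable target at essentially the Knothe–Rosenblatt cost, which gives an algorithmic Talagrand inequality. Their benchmark is the best coupling that processes the coordinates in order. Ours is the best coupling of any kind, and neither our distribution nor our cost needs a product structure.

Technically, our chain is an exponential-family proximal sampler, a type of chain studied in [13, 14]. Lemma 3.2 is a counterpart of known convergence bounds for the Gaussian proximal sampler [15] and for mirror Langevin dynamics [16]. We derive it from a transport inequality of Bobkov and Ledoux [17], in the form given by Cordero-Erausquin [18]. Bounding transport cost by the entropy lost along a diffusion goes back to Otto and Villani [19], and our exact simulation borrows the pseudo-marginal idea [20]. The hard instances are inspired by the random DNFs used in monotonicity testing [21].

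## 2 A Motivating Example

Suppose a profile consists of $p\ge2$ independent standard Gaussian features. Each good classifier checks the sign of one feature. The bad classifier is the sign of $\langle w,x\rangle$, where every entry of $w$ is $\pm1/\sqrt p$.

A natural first attempt is to blur the profile by resampling randomly chosen features. After a fraction $t$ of them has been resampled, the score $\langle w,x\rangle$ still has correlation $1-t$ with its old value. The secret therefore disappears only when the good labels do.

There is a much better obfuscation. With probability $1/2$, reflect $x$ in the hyperplane $w^\perp$. This hides the secret perfectly and changes each good label with probability $O(1/\sqrt p)$. It relies, however, on a symmetry that a black box will not have.

To do without the symmetry, consider why blurring is wasteful. While one member of a protected group moves from $x$ to $x'$, another moves from $x'$ to $x$. Had both stayed in place, the group's distribution would have been the same. Our plan is to carry out only the *net* movement.

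### 2.1 Measuring Confusion When Users Retrain

Let $\mathcal D$ have a log-concave density on $\mathbb R^p$. The good classifiers are $g_i(x)=\mathbf 1[u_i(x)\ge0]$ for $i\in[m]$. Each score $u_i$ is affine and is scaled to have variance one under $\mathcal D$. The secret is $a=b(x)$, for a measurable map $b$ into a set of size $\ell\ge2$. Our upper bounds also allow $b$ to be randomized, in which case the obfuscation is told the realized secret. Logarithms are natural, and $C,c$ denote positive absolute constants.

**Definition 2.1** (Error and Leakage)**.** An obfuscation is a randomized map $o:\mathbb R^p\to\mathbb R^p$. Its *error* is
$$\max_i\big(1-\mathrm{fid}(o,g_i)\big)=\max_i\Pr_{x\sim\mathcal D}[g_i(o(x))\ne g_i(x)].$$
Its *leakage* is the total variation distance between the law of $(o(x),a)$ and the product of its marginals. It is *hiding* if its leakage is zero, and *realistic* if $o(x)\sim\mathcal D$.

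After a hiding obfuscation, no user can predict a bad label better than by always guessing its more common value. In particular, a balanced bad classifier has fidelity exactly $1/2$, which is the target in [1]. Unlike the obfuscations in [1], ours are randomized, and we do not limit their number of representatives.

We compete with a generous benchmark, which only has to release predictions of the good labels.

**Definition 2.2** (Feasibility)**.** An instance is *$\varepsilon$-feasible* if there is a random vector $R\in\{0,1\}^m$, jointly distributed with $(x,a)$, such that $\Pr[R_i\ne g_i(x)]\le\varepsilon$ for all $i$, and $(R,a)$ is within total variation distance $\varepsilon$ of the product of its marginals.

**Lemma 2.1.** *In an $\varepsilon$-feasible instance, there is a random point $y\sim\mathcal D$, independent of $a$, with $\Pr[g_i(x)\ne g_i(y)]\le3\varepsilon$ for all $i$.*

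All proofs appear in the appendix.

Our algorithm may query $b$. It may also sample from $\mathcal D$ reweighted by a product of at most $m$ factors $\sigma(v(x))$, where $v$ is affine and $\sigma(t)=1/(1+e^{-t})$. These reweightings are log-concave, and we count calls to an exact sampler for them. Standard polynomial-time samplers [22] can be substituted under their usual input assumptions. Hiding and realism then hold up to the accumulated sampling error.

### 2.2 Obfuscation Given Fast Forgetting

Fix a channel that produces an observation $z\sim K_x$ from a point $x$, and write $\mathcal D_z$ for the posterior of $x\sim\mathcal D$ given $z$. The channel defines a *blur* $P$: draw $z\sim K_x$ and move to $x'\sim\mathcal D_z$. This Markov chain is reversible with respect to $\mathcal D$.

Start it at $X_0\sim\mathcal D$, with secret $a=b(X_0)$, and denote the successive points and observations by $X_0,Z_0,X_1,Z_1,\dots$. Define
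$$I_k=I(a;X_k),\qquad q_k^a(x)=\Pr[b(X_k)=a\mid X_0=x].$$
The mutual information $I_k$ is nonincreasing. By reversibility, $q_k(x)$ is also the posterior of the secret given $X_k=x$. We can toss a coin with bias $q_k^a(x)$ by running the blur for $k$ steps from $x$ and querying $b$.

The *canceled blur* has parameters $T$ and $N$. It is given a point and its secret $a$. For $k=0,\dots,T$, it updates the current point $x$ as follows, keeping $a$ fixed throughout.

1. Propose $x'\sim P(x,\cdot)$ if $k<T$, and propose a fresh $x'\sim\mathcal D$ if $k=T$.
2. Independently draw $S\sim1+\mathrm{Bin}(N-1,q_k^a(x))$ and $S'\sim\mathrm{Bin}(N,q_k^a(x'))$.
3. Move to $x'$ with probability $(1-S'/S)_+$. Otherwise stay at $x$.

Thus a point moves exactly when a Metropolis rule for the current distribution of its own group would *reject* the proposal.

**Lemma 2.2** (Cancellation)**.** *The canceled blur is hiding and realistic. Moreover, let $d$ be a pseudometric bounded by one, and suppose that*
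$$\mathbb E\,d(X_0,X_1)^2\le A\qquad\text{and}\qquad\sum_{k\ge1}I_k\le B.$$
*Then for every real $k_0\ge1$,*
$$\mathbb E\,d(x,o(x))\le\sqrt{2A\,(B+k_0\log\ell)\big(1+\log(1+T/k_0)\big)}+\sqrt{2B/T}+(T+1)\sqrt{2\ell/N}.$$

The cost is roughly $\sqrt{AB}$. What remains is to find a blur with $AB\approx\varepsilon$.

## 3 Fast Forgetting for Log-Concave Data

We first control a weighted average of the errors. Fix $\varepsilon\in(0,1/2]$ and positive weights $\lambda_1,\dots,\lambda_m$ summing to one.

**Definition 3.1** (Logistic Blur)**.** Let $\beta=\lceil(m^2+\ell)/\varepsilon\rceil$ and $\beta_i=\beta\lambda_i$. Draw independent offsets $\theta_i$ uniformly from $[-\varepsilon,\varepsilon]$, once for the whole run, and set $v_i=u_i-\theta_i$. The channel outputs independent bits $z_1,\dots,z_m$ with
$$\Pr[z_i=1\mid x]=\sigma(\beta_iv_i(x)).$$
The associated pseudometric is $d(x,x')=\sum_i\lambda_i\mathbf 1[\tilde g_i(x)\ne\tilde g_i(x')]$, where $\tilde g_i=\mathbf 1[v_i\ge0]$.

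This blur moves almost freely inside each cell of the hyperplane arrangement, and it rarely crosses a hyperplane of large weight. The offsets keep nearly identical hyperplanes from being crossed together.

**Lemma 3.1** (Small Steps)**.** *On average over the offsets, $\mathbb E\,d(X_0,X_1)^2\le16/\beta$.*

The next lemma is the central one. It turns the existence of a good obfuscation into a property of a chain that was defined without reference to that obfuscation or to $b$.

**Lemma 3.2** (Forgetting)**.** *Fix the offsets. Let $x\sim\mathcal D$ have secret $a$, and let $y\sim\mathcal D$ be jointly distributed with $(x,a)$ and independent of $a$. Then*
$$\sum_{k\ge1}I_k\le\mathbb E\,\mathrm{KL}(K_x\,\|\,K_y).$$

Two points with the same good labels induce almost the same observations, however far apart they are, unless one of them is very close to a hyperplane. The right-hand side is therefore governed by fidelity.

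**Lemma 3.3.** *In the setting of Lemma 3.2, suppose that one of the following holds.*

*(a) For all $i$, $\Pr[g_i(x)\ne g_i(y)]\le3\varepsilon$.*

*(b) For all $i$, $\mathbb E\big[|u_i(x)-u_i(y)|\,\mathbf 1[g_i(x)\ne g_i(y)]\big]\le\varepsilon$.*

*Then $\mathbb E\,\mathrm{KL}(K_x\|K_y)\le C\beta\varepsilon\log(1/\varepsilon)$.*

The factors of $\beta$ in Lemmas 3.1 and 3.3 cancel. Choosing $\lambda$ by multiplicative weights then protects every good classifier individually.

**Theorem 3.1** (Efficient Obfuscation)**.** *Let $\mathcal D$ be log-concave, let $g_1,\dots,g_m$ be halfspaces, and let $b$ take $\ell$ values. Given $\varepsilon,\delta\in(0,1/2]$, there is an algorithm that constructs a hiding, realistic obfuscation. If the instance is $\varepsilon$-feasible, then with probability at least $1-\delta$ this obfuscation has error at most*
$$C\sqrt\varepsilon\,\log\frac{\log2\ell}{\varepsilon}.$$
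*Constructing it, and applying it to a point, each take $\mathrm{poly}(m,\ell,1/\varepsilon,\log(1/\delta))$ calls to $b$ and to the sampler. The number of other arithmetic operations is polynomial in these parameters and $p$.*

Hiding and realism hold whether or not the instance is feasible. An overly optimistic choice of $\varepsilon$ can therefore cost only fidelity, which the agency can measure by sampling.

## 4 Necessity of the Square Root

We now consider arbitrary randomized algorithms with query access to $b$. Such an algorithm may preprocess, and its obfuscation may make further queries when applied to a point. We count the queries used for preprocessing and for one application.

**Theorem 4.1** (Necessity of the Square Root)**.** *There is $c>0$ such that the following holds for all large $m$ and all integers $s$ with $\log m\le s\le m^{1/30}$. Let $\mathcal D$ be the standard Gaussian on $\mathbb R^{m+1}$, let $g_i(x)=\mathbf 1[x_i\ge0]$ for $i\in[m]$, and let $\varepsilon=2s^9/m$. Call a deterministic secret* easy *if it has a hiding, realistic obfuscation with error at most $\varepsilon$.*

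*No algorithm making at most $e^{cs^2}$ queries accomplishes either of the following with probability at least $2/3$ for every easy secret.*

*(i) For $\ell=m^2+1$, produce an obfuscation with leakage at most $s^{-2}$ and error at most $\sqrt\varepsilon/s^{18}$.*

*(ii) For $\ell=2$, produce a realistic obfuscation with leakage at most $s^{-2}$ and error at most $\sqrt\varepsilon/s^{18}$.*

Taking $s=\lceil\log m\rceil$ gives Theorem 1.2. Taking $s=\lfloor m^{\gamma/30}\rfloor$ gives $\varepsilon^{1/2+\gamma}\le\sqrt\varepsilon/s^{18}$ for large $m$, and hence the bound $\exp(m^{\Omega(\gamma)})$.

The hard secrets are built from many small random subsets of the cube of good labels, which we call *rooms*. A room is the intersection of two halfspaces. Its *door* depends on a few coordinates, and its *wall* depends on all the others. A typical point is on the inner side of the walls of many rooms. It could enter any of them through the door by changing few labels, and this makes the secret easy.

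These doors cannot be found. A query close to the point almost never gets through the door, and a query far from it almost never stays inside the wall. An algorithm can find other rooms, but entering one of them means crossing its wall, which changes about $\sqrt m$ labels. Finally, we make each group slightly underrepresented in its own rooms, so that hiding forces some of its members to enter them.

## 5 Further Applications of the Framework

### 5.1 The Introductory Example Revisited

The square root is a worst-case loss. It disappears when the best obfuscation changes only borderline labels, by small movements.

**Corollary 5.1.** *Theorem 3.1 remains true if feasibility is replaced by the existence of a hiding, realistic obfuscation $y=o^*(x)$ that satisfies condition (b) of Lemma 3.3.*

For the reflection in Section 2, the old and reflected values of a feature have independent Gaussian sum and difference, with variances $4-4/p$ and $4/p$. The sign changes when the difference exceeds the sum in absolute value. Condition (b) therefore holds with $\varepsilon=O(1/p)$. Our algorithm attains error $O(\log p/\sqrt p)$, within a logarithm of the reflection, without being told that $b$ is linear.

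Realism also lets us handle infinite classes with small covers. If $g$ and $g_i$ disagree with probability at most $\varepsilon$, their fidelities under a realistic obfuscation differ by at most $2\varepsilon$. Preserving *all* thresholds of a score, as in the example of [1], thus takes only $O(1/\varepsilon)$ halfspaces.

### 5.2 Selected Subpopulations

Applicants are usually a selected part of a larger population, and selection can destroy log-concavity. Our result tolerates any selection rule that retains enough of the population.

**Theorem 5.2.** *Let $\pi$ be log-concave, and let $\mathcal D=\pi(\cdot\mid E)$ for a measurable set $E$ of known mass $\alpha>0$. Assume membership queries to $E$, the sampler for $\pi$, and scores normalized under $\pi$. If the instance is $\varepsilon$-feasible under $\mathcal D$, with $\varepsilon\le1/2$, then one can construct a hiding, realistic obfuscation whose error, with probability at least $1-\delta$, is at most*
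$$C\sqrt{\varepsilon/\alpha}\,\log\frac{\log2\ell}{\alpha\varepsilon}.$$
*The expected number of calls is $\mathrm{poly}(m,\ell,1/\varepsilon,1/\alpha,\log(1/\delta))$.*

The obfuscation applies Theorem 3.1 repeatedly until the point lands in $E$, as in cycle walking for ciphers [23]. The set $E$ need not be convex or connected.

## 6 Conclusion and Future Research

For linear good classifiers on log-concave data, an agency can hide an arbitrary black-box attribute from every user. With polynomially many queries, the error it can guarantee is the square root of the best possible error, up to logarithmic factors.

Several questions remain. Our running time is polynomial in $\ell$, so it is polynomial for logarithmically many bad classifiers, and we do not know how to hide a longer list efficiently. For a single bad classifier, our lower bound assumes realism, and a better exponent might be possible without it. It would also be useful to preserve all halfspaces at once, without enumerating a cover.

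## Broader Impact

Hiding is a guarantee about one release of a point drawn from $\mathcal D$. It does not cover users with side information, repeated releases about the same person, or a misspecified distribution. In addition, a realistic obfuscation produces records that look authentic and may differ greatly from the truth in features that no good classifier examines. Such records should be marked as altered.

## References

[1] H. Zhang and V. Conitzer. Selective obfuscation for fairness, privacy, and beyond. Manuscript.

[2] F. du Pin Calmon and N. Fawaz. Privacy against statistical inference. In *Allerton*, 2012.

[3] M. Feldman, S. Friedler, J. Moeller, C. Scheidegger, and S. Venkatasubramanian. Certifying and removing disparate impact. In *KDD*, 2015.

[4] P. Gordaliza, E. del Barrio, F. Gamboa, and J.-M. Loubes. Obtaining fairness using optimal transport theory. In *ICML*, 2019.

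[5] D. Madras, E. Creager, T. Pitassi, and R. Zemel. Learning adversarially fair and transferable representations. In *ICML*, 2018.

[6] N. Jovanović, M. Balunović, D. Dimitrov, and M. Vechev. FARE: Provably fair representation learning with practical certificates. In *ICML*, 2023.

[7] P. Haghighatkhah, W. Meulemans, B. Speckmann, J. Urhausen, and K. Verbeek. Obstructing classification via projection. In *MFCS*, 2021.

[8] N. Belrose, D. Schneider-Joseph, S. Ravfogel, R. Cotterell, E. Raff, and S. Biderman. LEACE: Perfect linear concept erasure in closed form. In *NeurIPS*, 2023.

[9] R. Akbari, M. Afshari, and V. N. Boddeti. Obliviator reveals the cost of nonlinear guardedness in concept erasure. In *NeurIPS*, 2025.

[10] I. Simai, S. Ravfogel, and U. Shaham. Principled nonlinear concept erasure and steering. arXiv:2610.32516, 2026.

[11] O. Etesami, S. Mahloujifar, and M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. In *SODA*, 2020.

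[12] S. Beigi, O. Etesami, M. Mahmoody, and A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. In *ISAAC*, 2025. arXiv:2509.21502.

[13] S. Gopi, Y. T. Lee, D. Liu, R. Shen, and K. Tian. Algorithmic aspects of the log-Laplace transform and a non-Euclidean proximal sampler. In *COLT*, 2023.

[14] A. Gu, B. Shi, and K. Tian. Functional stochastic localization. arXiv:2602.03999, 2026.

[15] Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. In *COLT*, 2022.

[16] K. Ahn and S. Chewi. Efficient constrained sampling via the mirror-Langevin algorithm. In *NeurIPS*, 2021.

[17] S. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10, 2000.

[18] D. Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms and applications. arXiv:1504.06147.

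[19] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173, 2000.

[20] C. Andrieu and G. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics*, 37, 2009.

[21] A. Belovs and E. Blais. A polynomial lower bound for testing monotonicity. In *STOC*, 2016.

[22] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

[23] J. Black and P. Rogaway. Ciphers with arbitrary finite domains. In *CT-RSA*, 2002.

[24] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

## A Omitted Proofs

We use two standard facts [22]. A real log-concave variable $u$ with variance one has density at most one, and it satisfies $\Pr[|u-\mathbb Eu|>t]\le e^{1-t}$. Both apply to each score $u_i(x)$.

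### A.1 Proofs for Section 2

*Proof of Lemma 2.1.* For each value of $a$, maximally couple the conditional law of $R$ with its unconditional law. This gives a vector $R'$, distributed as $R$ and independent of $a$, with $\Pr[R\ne R']\le\varepsilon$.

Using fresh randomness, draw $y$ from the conditional law of $x$ given $R=r$, evaluated at $r=R'$. Then $(y,R')$ is distributed as $(x,R)$ and is independent of $a$. If $g_i(x)\ne g_i(y)$, then $g_i(x)\ne R_i$, or $R\ne R'$, or $R_i'\ne g_i(y)$. Each event has probability at most $\varepsilon$. □

*Proof of Lemma 2.2.* **Distribution.** We show by induction that before step $k$, the secret and the current point have joint law $q_k^a(x)\,\mathcal D(dx)$. This holds for $k=0$.

Write $q=q_k^a$, and let $H\sim\mathrm{Bin}(N,q(x))$ and $H'\sim\mathrm{Bin}(N,q(x'))$ be independent. For $j\ge1$ we have $q(x)\Pr[S=j]=(j/N)\Pr[H=j]$. Hence the mass with secret $a$ that moves from $x$ to $x'$ has density
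$$F^a(x,x')=q(x)\,\mathbb E(1-S'/S)_+=\mathbb E(H-H')_+/N$$
with respect to the symmetric measure $\mathcal D(dx)P(x,dx')$. Since $F^a(x,x')-F^a(x',x)=q(x)-q(x')$, the density after the step is
$$q(x)-\int\big(q(x)-q(x')\big)P(x,dx')=(Pq)(x)=q_{k+1}^a(x).$$
The same calculation applies to the last step, with $P(x,\cdot)$ replaced by $\mathcal D$. It leaves the constant density $\int q_T^a\,d\mathcal D$. Thus the output has law $\mathcal D$ given each value of the secret.

**Cost of one step.** We have $F^a(x,x')\le(q(x)-q(x'))_++\sqrt{(q(x)+q(x'))/N}$. Summing over $a$ gives
$$\sum_aF^a(x,x')\le\mathrm{TV}\big(q_k(x),q_k(x')\big)+\sqrt{2\ell/N}.\tag{1}$$
For $k<T$, let $(x,z,x')$ be distributed as $(X_0,Z_0,X_1)$. Put $\bar q(z)=\mathbb E[q_k(x)\mid z]$, which is the posterior of the secret given $Z_k=z$, and put $\Delta_k=I_k-I_{k+1}$. By Pinsker's inequality and data processing,
$$2\,\mathbb E\,\mathrm{TV}\big(q_k(x),\bar q(z)\big)^2\le\mathbb E\,\mathrm{KL}\big(q_k(x)\,\|\,\bar q(z)\big)=I_k-I(a;Z_k)\le\Delta_k.$$
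The pair $(x',z)$ has the same law as $(x,z)$, so $\mathbb E\,\mathrm{TV}(q_k(x),q_k(x'))^2\le2\Delta_k$. By (1) and Cauchy–Schwarz, the expected distance moved in step $k$ is at most $\sqrt{2A\Delta_k}+\sqrt{2\ell/N}$.

**Total cost.** We have $\sum_k\Delta_k\le\log\ell$ and $\sum_{k<T}k\Delta_k\le\sum_{k\ge1}I_k\le B$. Therefore
$$\Big(\sum_{k<T}\sqrt{\Delta_k}\Big)^2\le\sum_{k<T}(k+k_0)\Delta_k\cdot\sum_{k<T}\frac1{k+k_0}\le(B+k_0\log\ell)\big(1+\log(1+T/k_0)\big).$$
For the last step, compare both posteriors in (1) with the prior of $a$. By Pinsker's inequality, the point moves with probability at most $\sqrt{2I_T}+\sqrt{2\ell/N}$, and monotonicity gives $I_T\le B/T$. The triangle inequality for $d$ completes the proof. □

### A.2 Proofs for Section 3

*Proof of Lemma 3.1.* Let $e_i(x)=\Pr[z_i\ne\tilde g_i(x)\mid x]\le e^{-\beta_i|v_i(x)|}$. The density of $u_i(x)$ is at most one, and that of $\theta_i$ is at most $1/(2\varepsilon)$. Hence
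$$\mathbb E_x\,e_i(x)\le\frac2{\beta_i}\ \text{ for every }\theta_i,\qquad\mathbb E_{\theta_i}\,e_i(x)\le\frac1{\varepsilon\beta_i}\ \text{ for every }x.\tag{2}$$
Let $W(x,z)=\sum_i\lambda_i\mathbf 1[z_i\ne\tilde g_i(x)]$. Given $x$, the pairs $(\theta_i,z_i)$ are independent, so
$$\mathbb E\,W^2\le\sum_i\frac{2\lambda_i^2}{\beta_i}+\sum_{i\ne j}\frac{2\lambda_i\lambda_j}{\varepsilon\beta_i\beta_j}\le\frac2\beta+\frac{2m^2}{\varepsilon\beta^2}\le\frac4\beta.$$
Finally, $d(X_0,X_1)\le W(X_0,Z_0)+W(X_1,Z_0)$, and the two summands have the same law. □

For a differentiable function $V$, write $c_V(x,y)=V(y)-V(x)-\langle\nabla V(x),y-x\rangle$. We need the following known inequality.

**Lemma A.1** ([17]; [18, Proposition 1])**.** *Let $V:\mathbb R^p\to\mathbb R$ be convex and continuously differentiable, with $\int(1+|x|^2+|\nabla V|^2)e^{-V}<\infty$, and let $\mu\propto e^{-V}$. Every absolutely continuous probability measure $\nu$ admits a coupling of $x\sim\mu$ and $y\sim\nu$ with $\mathbb E\,c_V(x,y)\le\mathrm{KL}(\nu\|\mu)$.*

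*Proof of Lemma 3.2.* Let $\varphi(x)=\sum_i\log(1+e^{\beta_iv_i(x)})$, a smooth convex function. Since $K_x(z)=\exp(\sum_iz_i\beta_iv_i(x)-\varphi(x))$, we have
$$\mathrm{KL}(K_x\|K_y)=c_\varphi(x,y).\tag{3}$$

**A transport inequality for the posterior.** We claim that for every $z$ and every absolutely continuous $\nu$, some coupling of $x'\sim\mathcal D_z$ and $y\sim\nu$ satisfies
$$\mathbb E\,c_\varphi(x',y)\le\mathrm{KL}(\nu\|\mathcal D_z).\tag{4}$$
Write the density of $\mathcal D$ as $e^{-V}$, with $V$ convex, lower semicontinuous, and possibly infinite. The envelopes $V_j(x)=\inf_w\{V(w)+j|x-w|^2\}$ are convex, have Lipschitz gradients, grow at least linearly, and increase to $V$.

Let $\mu_j\propto e^{-V_j(x)}K_x(z)$. Its potential is $V_j+\varphi$ plus an affine function, so the cost in Lemma A.1 is at least $c_\varphi$. By dominated convergence, the normalizing constants converge and $\mu_j\to\mathcal D_z$ in total variation. Since $V_j\le V$, we also have $\mathrm{KL}(\nu\|\mu_j)\le\mathrm{KL}(\nu\|\mathcal D_z)+o(1)$. The couplings from Lemma A.1 have a weak limit point, and it satisfies (4) because $c_\varphi$ is continuous and nonnegative.

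**One step of the chain.** Suppose that $(a,X_k)$ is coupled with a point $y\sim\mathcal D$ independent of $a$, and let $B_k=\mathbb E\,c_\varphi(X_k,y)$. The hypothesis supplies such a coupling for $k=0$. Draw $Z_k\sim K_{X_k}$ with fresh randomness, and let $\nu_{a,z}$ be the law of $y$ given $a$ and $Z_k=z$.

Consider the divergence of the conditional law of $(y,Z_k)$ given $a$ from the law $\mathcal D(dy)K_y(z)$. Expand it by the chain rule in both orders, and average over $a$. Since $y$ has law $\mathcal D$ given $a$, this yields
$$I(a;Z_k)+\mathbb E\,\mathrm{KL}(\nu_{a,Z_k}\|\mathcal D_{Z_k})=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_k\mid a,y)\,\|\,K_y\big).$$
The conditional law on the right is $\mathbb E[K_{X_k}\mid a,y]$. By convexity and (3), the right-hand side is at most $B_k$.

Now, for each $(a,z)$, couple $y\sim\nu_{a,z}$ with $X_{k+1}\sim\mathcal D_z$ using (4). The pair $(a,X_{k+1})$ has the correct law, and the law of $(a,y)$ is unchanged. We obtain a coupling for step $k+1$ with
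$$B_{k+1}\le B_k-I(a;Z_k)\le B_k-I_{k+1}.$$
Summing over $k$ and using $B_k\ge0$ proves the lemma. □

*Proof of Lemma 3.3.* Let $D_i=|u_i(x)-u_i(y)|$. Then $\Pr[D_i>t]\le2e^{1-t/2}$. Truncating at $t=2\log(1/\varepsilon)$ shows that every random variable $\zeta\in[0,1]$ satisfies
$$\mathbb E[\zeta D_i]\le2\log(1/\varepsilon)\,\mathbb E\zeta+11\varepsilon.\tag{5}$$
Write $\sigma_i(x)=\sigma(\beta_iv_i(x))$. By (3),
$$\mathrm{KL}(K_x\|K_y)\le c_\varphi(x,y)+c_\varphi(y,x)=\sum_i\beta_i\,|\sigma_i(x)-\sigma_i(y)|\,D_i.$$
Moreover, $|\sigma_i(x)-\sigma_i(y)|\le\mathbf 1[g_i(x)\ne g_i(y)]+\zeta_i$, where
$$\zeta_i=\min\{1,\ |\sigma_i(x)-g_i(x)|+|\sigma_i(y)-g_i(y)|\}.$$
Since $\Pr[g_i\ne\tilde g_i]\le\varepsilon$ under $\mathcal D$, (2) gives $\mathbb E\zeta_i\le2\varepsilon+4/\beta_i$.

Apply (5) to $\zeta_i$. Bound the indicator term by (5) in case (a), and by the hypothesis in case (b). The total is at most $C(\beta\varepsilon+m)\log(1/\varepsilon)$, and $m\le\beta\varepsilon$. □

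*Proof of Theorem 3.1 and Corollary 5.1.* By Lemma 2.1, feasibility gives condition (a) of Lemma 3.3, and the corollary assumes condition (b). We use only that one of the two holds.

Let $o_\lambda$ draw the offsets and run the canceled logistic blur with $T=\beta$ and $N=\lceil2\ell(\beta+1)^2/\varepsilon^2\rceil$. It makes $O(NT^2)$ calls. Apply Lemma 2.2 with $k_0=\beta\varepsilon/\log\ell\ge1$ and with $B=C\beta\varepsilon\log(1/\varepsilon)$, which is valid for all offsets by Lemmas 3.2 and 3.3. Averaging over the offsets, Lemma 3.1 and Jensen's inequality give
$$\mathbb E\,d(x,o_\lambda(x))\le C\sqrt{\varepsilon\log(1/\varepsilon)\big(1+\log(1+\varepsilon^{-1}\log\ell)\big)}.$$
For all offsets, both $x$ and $o_\lambda(x)$ have law $\mathcal D$. Replacing $\tilde g_i$ by $g_i$ thus costs at most $2\varepsilon$. Consequently, for every $\lambda$,
$$\sum_i\lambda_i\big(1-\mathrm{fid}(o_\lambda,g_i)\big)\le\eta:=C\sqrt\varepsilon\,\log\frac{\log2\ell}{\varepsilon}.\tag{6}$$

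Run Hedge [24] for $J=\lceil C\varepsilon^{-2}\log(2m/\delta)\rceil$ rounds. In round $j$, with weights $\lambda^j$, apply $o_{\lambda^j}$ to a fresh $x\sim\mathcal D$. Give expert $i$ the reward $r_i^j=1$ if its label changed, and $r_i^j=0$ otherwise. Hedge guarantees
$$\max_i\sum_jr_i^j\le\sum_j\langle\lambda^j,r^j\rangle+O\big(\sqrt{J\log2m}\big).$$
By Azuma's inequality, with probability at least $1-\delta$, each of these $m+1$ sums is within $O(\sqrt{J\log(2m/\delta)})$ of the sum of its conditional expectations. By (6), the uniform mixture of $o_{\lambda^1},\dots,o_{\lambda^J}$ then has error at most $\eta+\varepsilon$.

Every component outputs the law $\mathcal D$ given each secret, so the mixture is hiding and realistic. □

### A.3 Proof of Theorem 4.1

Throughout, $m$ is large. Let $U$ be the uniform distribution on $\{\pm1\}^m$, and let $\Psi(t)=\Pr[\mathcal N(0,1)\ge t]$.

For $t\ge1$, the Mills ratio bounds give $\Psi(t)\ge e^{-t^2/2}/(6t)$, and $\Psi(t-h)\le e^{2th}\Psi(t)$ for $h\ge0$. Let $G,G'$ be jointly Gaussian standard variables with correlation $1-2\tau$, and let $0\le h\le1/t$. Their sum has variance $4(1-\tau)$, so $\Pr[G+G'\ge2t-h]\le e^{-(t^2-1)(1+\tau)/2}$. It follows that
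$$\Pr[G'\ge t-h\mid G\ge t]\le17t\,e^{-\tau t^2/2}.\tag{7}$$

**The random secret.** A random room is specified by a uniformly random set $J\subset[m]$ of size $s^{10}$ and an independent vector $w\sim\mathcal N(0,I_m)$. For $\xi\in\{\pm1\}^m$, define
$$\mathrm{door}(\xi)=\frac{\sum_{i\in J}w_i\xi_i}{\sqrt{|J|}},\qquad\mathrm{wall}(\xi)=\frac{\sum_{i\notin J}w_i\xi_i}{\sqrt{m-|J|}}.$$
The room is $\{\xi:\mathrm{door}(\xi)\ge s,\ \mathrm{wall}(\xi)\ge s^5\}$. It contains any fixed point with probability $p_*=\Psi(s)\Psi(s^5)$. Let $M=\lfloor1/p_*\rfloor$ and $\mu=Mp_*\in[1-p_*,1]$.

Put $L=\ell-1$, so that $L=m^2$ in part (i) and $L=1$ in part (ii). Independently for each $a\in[L]$, draw $M$ independent rooms, and let $n_a(\xi)$ count those containing $\xi$. Set
$$f_a(\xi)=\frac1{2L}\Big(1-\frac{\min\{n_a(\xi),s\}}s\Big),\qquad f_0=1-\sum_{a\in[L]}f_a.$$
Given $x\in\mathbb R^{m+1}$, let $\xi$ be the signs of its first $m$ coordinates. Partition $[0,1]$ into consecutive intervals of lengths $f_0(\xi),\dots,f_L(\xi)$, and let $b(x)$ index the interval containing $\Psi(x_{m+1})$. Then $\Pr[b(x)=a\mid\xi]=f_a(\xi)$.

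**Lemma A.2.** *With probability $1-o(1)$, the secret is easy and $\Pr_x[b(x)=a]\le(1-\frac1{2s})/(2L)$ for every $a\in[L]$.*

*Proof.* We use flows on the complete directed graph on $\{\pm1\}^m$. The *load* of a flow on coordinate $i$ is the total flow on arcs whose ends differ in that coordinate. By path decomposition, a flow with divergence $\nu-\nu'$ gives a coupling of the nonnegative measures $\nu,\nu'$ in which the mass that changes coordinate $i$ is at most this load.

Fix $a$ and write $n=n_a$. For its $j$-th room, let $\kappa_j=U(\mathrm{door}_j\ge s)$. Two independent uniform points differ on at least a quarter of $J$, except with probability $e^{-|J|/8}$. Hence (7) gives $\mathbb E\kappa_j^2\le\Psi(s)e^{-cs^2}$.

For each room, move the restriction of $U$ to that room by resampling the coordinates in $J_j$. Together these moves form a flow with divergence $(n-n')U$, where
$$n'(\xi)=\sum_j\kappa_j\,\mathbf 1[\mathrm{wall}_j(\xi)\ge s^5].$$
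Its load on coordinate $i$ is at most $\sum_j\mathbf 1[i\in J_j]\,U(\text{room }j)$. This sum has mean at most $s^{10}/m$, and $n'(\xi)$ has mean $\mu$. Each is a sum of independent terms with total variance at most
$$M\,\Psi(s^5)\,\mathbb E\kappa_1^2\le e^{-cs^2}.$$
Also, $\mathbb E(n(\xi)-s)_+\le\mathbb E\binom{n(\xi)}{s+1}\le1/(s+1)!$. Both of these bounds are $m^{-\omega(1)}$.

By the Markov and Chebyshev inequalities and a union bound, with probability $1-o(1)$ the following hold for all $a$ and $i$: the load is at most $(s^{10}+1)/m$, and
$$\mathbb E_U|n'-\mu|\le1/m,\qquad\mathbb E_U(n-s)_+\le1/m.$$
Since $\mathbb E_Un=\mathbb E_Un'$, it follows that $\mathbb E_U\min\{n,s\}\ge1/2$. This is the second claim.

The function $\min\{n,s\}-\mu$ differs from $n-n'$ by at most $2/m$ in $L^1(U)$. Centering this difference and routing it arbitrarily adds at most $2/m$ to each load. We obtain a flow with divergence $(\min\{n,s\}-\mathbb E_U\min\{n,s\})U$ and loads at most $2s^{10}/m$.

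Reversed and scaled by $1/(2Ls)$, this flow routes $f_aU$ to $(\mathbb E_Uf_a)U$. The sum over $a$ of the scaled, unreversed flows does the same for $f_0$. The total load on each coordinate is at most
$$2L\cdot\frac1{2Ls}\cdot\frac{2s^{10}}m=\varepsilon.$$
The resulting couplings produce a uniform sign vector independent of the secret. Output a fresh Gaussian point conditioned on these signs. □

We now show that few points can find a nearby room. Fix $\xi$. Call a room *near* if $\mathrm{wall}(\xi)\ge s^5-s^{-7}$. A near room is *closed* if $\mathrm{door}(\xi)<s-s^{-3}$. It is *borderline* if it is not closed and does not contain $\xi$.

**Lemma A.3.** *For all fixed $\xi,y\in\{\pm1\}^m$, a random room is closed at $\xi$ and contains $y$ with probability at most $p_*e^{-cs^2}$.*

*Proof.* Condition on the room containing $y$. This leaves $J$ uniform and, given $J$, leaves the wall and the door independent.

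Suppose first that $\xi$ and $y$ differ in at least $s^{-8}m$ coordinates. Since $s^{18}\le m/2$, they differ in at least a fraction $s^{-8}/2$ of the coordinates outside $J$. By (7) with $t=s^5$, the room is near with probability at most $17s^5e^{-s^2/4}$.

Otherwise, let $\tau$ be the fraction of $J$ on which they differ. The Chernoff bound for sampling without replacement gives $\tau\le2s^{-8}$, except with probability $e^{-s^2/3}$. Given $J$, we can write $\mathrm{door}(\xi)=(1-2\tau)\,\mathrm{door}(y)+G$, where $G$ is an independent centered Gaussian of variance at most $4\tau\le8s^{-8}$. The first term is at least $s-4s^{-7}\ge s-s^{-3}/2$. The room is therefore closed only if $G<-s^{-3}/2$, which has probability at most $e^{-s^2/64}$. □

Run an algorithm on the random secret and an independent input $x\sim\mathcal D$, stopping it if it attempts more than $Q$ queries. Let $\xi$ and $Y$ be the sign vectors of the input and the output, and let $a=b(x)$. Say that the point *enters* if $a\ne0$, $n_a(\xi)=0$ and $n_a(Y)\ge1$. Put $\rho=\sqrt m/(8s^{12})$, and write $\mathrm{dist}$ for Hamming distance.

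**Lemma A.4.** *If $Q\le e^{c's^2}$ for a small enough absolute constant $c'>0$, then the probability that the point enters and $\mathrm{dist}(\xi,Y)\le\rho$ is $O(s^{-2})$.*

*Proof.* Since $M\le e^{s^{10}}$, all weights of all rooms are at most $2s^5$ in absolute value, except with probability $2LMm\,e^{-2s^{10}}\le s^{-2}$. In that case, changing at most $\rho$ coordinates changes each wall score by at most $4s^5\rho/\sqrt{m-s^{10}}\le s^{-7}$. A room entered within distance $\rho$ is then near, so it is borderline or closed.

For fixed $\xi$ and $a$, the expected number of borderline rooms of group $a$ is
$$M\big(\Psi(s^5-s^{-7})\Psi(s-s^{-3})-p_*\big)\le e^{4/s^2}-1.$$
Given $\xi$ and all the rooms, each $a\in[L]$ has probability at most $1/(2L)$. The point's own group therefore has a borderline room with probability $O(s^{-2})$.

For closed rooms, fix $x$ and the algorithm's coins. Condition on which rooms are closed and on all the other rooms. Each closed room then has the law of a random room conditioned on being closed.

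Run the algorithm with the secret obtained by deleting all closed rooms. Its queries and output give at most $Q+1$ sign vectors, which are fixed under the conditioning. By Lemma A.3 and a union bound, averaged over the conditioning, one of them lies in a closed room with probability at most
$$(Q+1)\,LMp_*e^{-cs^2}\le(Q+1)\,m^2e^{-cs^2}\le s^{-2}.$$
If none does, the true run receives the same answers and has the same output, which lies in no closed room. □

**Many points must enter.** Suppose that an algorithm accomplishes (i) or (ii). Let $\psi(y)$ be the fraction of $a\in[L]$ with $n_a(y)=0$. For each fixed $y$, its expectation over the rooms is $(1-p_*)^M\ge1/3$.

Call the rooms *typical* if the conclusion of Lemma A.2 holds and, in part (i), $\psi(y)$ is within $s^{-2}$ of its expectation for every $y$. By Hoeffding's inequality, the latter condition fails with probability at most $2^{m+1}e^{-2m^2/s^4}$. The rooms are thus typical with probability $1-o(1)$.

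Fix typical rooms and a successful preprocessing run. Then
$$\mathbb E\,\psi(Y)\le\mathbb E_U\psi+2s^{-2}.$$
In part (i), this holds because $\psi$ is nearly constant. In part (ii), it holds because realism gives $Y\sim U$.

The definition of $f_a$ gives $\Pr[a\ne0,\ n_a(\xi)=0]=\frac12\mathbb E_U\psi$. The leakage bound and Lemma A.2 give
$$\Pr[a\ne0,\ n_a(Y)=0]\le\frac12\Big(1-\frac1{2s}\Big)\mathbb E\,\psi(Y)+s^{-2}.$$
Subtracting, the point enters with probability at least $\mathbb E_U\psi/(4s)-2s^{-2}$.

Now average over the rooms and the preprocessing. The probability that the rooms are typical, preprocessing succeeds and the point enters is at least
$$\frac23\cdot\frac{1/3-o(1)}{4s}-\frac2{s^2}\ge\frac1{20s}.$$
By Lemma A.4, with probability at least $1/(30s)$, preprocessing succeeds and $\mathrm{dist}(\xi,Y)>\rho$.

A successful obfuscation, however, has $\mathbb E\,\mathrm{dist}(\xi,Y)\le m\sqrt\varepsilon/s^{18}$. By Markov's inequality, the same probability is at most
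$$\frac{m\sqrt\varepsilon}{s^{18}\rho}=8\sqrt2\,s^{-3/2}.$$
This is a contradiction for large $m$. □

### A.4 Proof of Theorem 5.2

Extend the secret to all of $\pi$ by assigning each point outside $E$ an independent secret with the law of $b(x)$ for $x\sim\mathcal D$. Rejection sampling produces one in $O(1/\alpha)$ expected calls.

For $x\in E$, take $y$ from Lemma 2.1, whose proof does not use log-concavity. For $x\notin E$, take $y=x$. Then $y\sim\pi$ is independent of the extended secret, and each good label changes with probability at most $3\alpha\varepsilon$. The proof of Theorem 3.1, with parameter $\alpha\varepsilon$, gives a hiding, realistic obfuscation for $\pi$ with error
$$\eta\le C\sqrt{\alpha\varepsilon}\,\log\frac{\log2\ell}{\alpha\varepsilon}.$$

Let $O_a$ be its transition kernel for secret $a$. It maps $\nu_a=\alpha\,\mathcal D(\cdot\mid a)+\pi|_{E^c}$ to $\pi$. Given a point of $E$ with secret $a$, apply $O_a$ at least once, and repeat with fresh randomness until the result lies in $E$.

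After scaling by $\alpha$, the inputs to successive applications have measures $\tau_0=\alpha\,\mathcal D(\cdot\mid a)$ and $\tau_{j+1}=(\tau_jO_a)|_{E^c}$. Since $\nu_aO_a=\pi$, induction on partial sums shows that $\sum_j\tau_j\le\nu_a$. This has three consequences.

First, the expected number of applications is at most $1/\alpha$, so the procedure stops almost surely. Second, the scaled output measure is at most $(\nu_aO_a)|_E=\pi|_E$. Both have mass $\alpha$, so they are equal, and the output has law $\mathcal D$ for every $a$. Third, after averaging over $a$, the expected number of changes to any good label is at most $\eta/\alpha$, which is the claimed error bound. □
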